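\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\im}{\mathrm{Im}\,}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\newcommand{\cl}{\mathrm{cl}}
\allowdisplaybreaks

\title{The exact price of tolerance in testing categorical distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A tolerant test decides whether two distributions on $k$ categories are $\eps_1$-close or $\eps_2$-far in $\ell_1$ distance. Canonne, Jain, Kamath and Li determined its sample complexity up to a factor of $\log k$ and asked whether this gap can be closed. We close it, both when one distribution is known (identity testing) and when neither is (closeness testing), whenever $\eps_1$ is at most a small constant multiple of $\eps_2$. Neither of the earlier bounds is tight in general. For example, at $\eps_2=k^{-1/4}\log k$ and $\eps_1=\eps_2^2$, identity testing takes $\Theta(k/(\log\log k)^3)$ samples and closeness testing takes $\Theta(k/\log\log k)$. One family of statistics is optimal in every regime. It is obtained by debiasing a band-limited function of the square roots of the expected counts, and it needs no sample splitting. We also study tolerant identity testing for the average of non-identical sources. With any fixed number of at least three draws per source, we find the optimal rate for $\eps_1\le\eps_2^2$ and show that the logarithmic saving disappears.
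\end{abstract}

\section{Introduction}

Categorical data are often used to check whether a population follows a reference distribution, or whether two populations follow the same one. Exact equality is rarely a credible null hypothesis, since a reference may be misspecified and some records may be contaminated. A \emph{tolerant} test \cite{PRR} allows for this. Given distributions $p$ and $q$ on $k$ categories, it must accept if $\|p-q\|_1\le\eps_1$ and reject if $\|p-q\|_1\ge\eps_2$.

The two ends of this problem are classical. For $\eps_1=0$, the sample complexities of identity and closeness testing are of order
\begin{equation}\label{eq:n0}
n^0_{\id}=\frac{\sqrt k}{\eps_2^2}
\qquad\text{and}\qquad
n^0_{\cl}=\frac{\sqrt k}{\eps_2^2}+\frac{k^{2/3}}{\eps_2^{4/3}},
\end{equation}
respectively \cite{Pan,CDVV}. When $\eps_1$ is proportional to $\eps_2$, the task is essentially distance estimation, whose rate $k/(\eps_2^2\log k)$ comes from polynomial approximation \cite{VV,JHW}. Canonne, Jain, Kamath and Li \cite{CJKL} treated the range in between. Put
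\[
\rho=\frac{\eps_1}{\eps_2^2},\qquad r=\rho+\rho^2 .
\]
For either problem, with $n^0$ as in \eqref{eq:n0} and $\eps_1/\eps_2$ at most a small constant, they proved that the sample complexity $n^*$ satisfies
\begin{equation}\label{eq:old}
n^0+\frac{kr}{\log k}\ \lesssim\ n^*\ \lesssim\ n^0+kr .
\end{equation}
Their test is a reweighted quadratic statistic. They left the removal of the logarithmic gap as an open question and suggested that higher moments might be needed \cite[Section 1.1]{CJKL}. To our knowledge, \eqref{eq:old} has remained the best general bound.

Two other lines of work are closely related. Kania, Manole, Wasserman and Balakrishnan \cite{KMWB} study tolerant testing in Gaussian and smooth nonparametric models. Garg, Pabbaraju, Shiragur and Valiant \cite{GPSV} introduced testing for the average of non-identical sources. In that model, De Palma, Fanizza, Mowry and O'Donnell \cite{DFMO} obtained the optimal non-tolerant identity test, together with tolerance in $\chi^2$ divergence. Our contributions are the following.
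\begin{itemize}
\item \textbf{Algorithms.} We give a family of statistics indexed by one bandwidth. The mean of each summand behaves like a Huber loss, and its variance is a Gaussian integral in the complex plane.
\item \textbf{Optimal rates.} We prove $n^*\asymp n^0+kr/L$ for both problems, with explicit factors $L$ between $1$ and $O(\log k)$. This improves both sides of \eqref{eq:old}. The factor $L$ differs between the two problems.
\item \textbf{Non-identical sources.} With three draws per source, $O(n^0_{\id}+kr)$ sources suffice for tolerant identity testing. When $\rho\le1$, no fixed number of draws does better by more than a constant factor.
\end{itemize}

\emph{Notation:} We write $[k]=\{1,\dots,k\}$ and use natural logarithms. The letters $C,c$ denote positive absolute constants that may change from line to line. The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide absolute constants unless we say otherwise. A standard complex Gaussian $\xi$ has density $\pi^{-1}e^{-|\xi|^2}$. A signed measure $\nu$ has Jordan decomposition $\nu^+-\nu^-$ and total variation norm $\|\nu\|$. The point mass at $a$ is $\mathbf 1_a$.

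\section{Model}

Let $k\ge2$. In \emph{identity testing}, $q$ is known and the test receives independent samples from $p$. In \emph{closeness testing}, it receives the same number of independent samples from each of $p$ and $q$. With probability at least $2/3$, the test must accept when $\|p-q\|_1\le\eps_1$ and reject when $\|p-q\|_1\ge\eps_2$. Let $n^*_{\id}$ and $n^*_{\cl}$ be the least sample sizes for which this is possible, where $n^*_{\id}$ refers to the worst $q$. We work in the same parameter range as the upper bounds of \cite[Theorems 2.1 and 2.2]{CJKL}.

\begin{assum}\label{as}
$0<\eps_2\le1$ and $0\le\eps_1\le\kappa\eps_2$, where $\kappa\le10^{-3}$ is a sufficiently small positive absolute constant.
\end{assum}

We write $\alpha=\eps_1/\eps_2$. Two standard reductions simplify the upper bounds.

First, for every $q$ on $[k]$ there is a Markov kernel from $[k]$ to $[6k]$ that sends $q$ to the uniform distribution, and sends every $p$ with $\|p-q\|_1\ge\eps$ to a distribution at distance at least $\eps/3$ from uniform \cite{Gol}. A kernel cannot increase distances. All our rates change by constant factors under $(k,\eps_2)\mapsto(6k,\eps_2/3)$. So in identity testing we may take $q$ uniform.

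Second, we may draw $\Poi(n)$ samples, because this number exceeds $2n$ with probability at most $1/n$. The counts from $p$ and $q$ are then independent variables
\[
N_x\sim\Poi(\lambda_x),\quad N'_x\sim\Poi(\lambda'_x),
\qquad \lambda_x=np_x,\quad\lambda'_x=nq_x .
\]
Throughout, $\mu=n/k$ and $\delta_x=\lambda_x-\lambda'_x$. For uniform $q$ we have $\lambda'_x=\mu$.

\section{Algorithms}

Suppose first that the $\delta_x$ were known, and consider $\sum_x\delta_x^2/(h+|\delta_x|)$ for some $h>0$. This sum is at most $n\eps_1$ in the close case. In the far case, convexity shows that it is at least
\begin{equation}\label{eq:tau}
\tau=\frac{k(\mu\eps_2)^2}{h+\mu\eps_2},
\qquad\text{and}\qquad
\frac{n\eps_1}{\tau}=\frac{\rho h}{\mu}+\alpha .
\end{equation}
A smaller $h$ therefore buys more tolerance. We need a function of this shape that has an unbiased estimator of small variance. The first lemma, a form of the classical Charlier expansion, says how to debias a function and what this costs.

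\begin{lem}\label{lem:debias}
Let $f$ be entire on $\mathbb C^m$, real on $\mathbb R^m$, and of exponential type. For $N\in\mathbb Z_{\ge0}^m$ put
\[
\hat f(N)=\big((1+\partial_1)^{N_1}\cdots(1+\partial_m)^{N_m}f\big)(0).
\]
Let $N_i\sim\Poi(\lambda_i)$ be independent. Let $z_i=\lambda_i+\sqrt{\lambda_i}\,\xi_i$, with independent standard complex Gaussians $\xi_i$. Then
\[
\E\hat f(N)=f(\lambda),\qquad
\E\hat f(N)^2=\E|f(z)|^2,\qquad
\Var\hat f(N)\le\sum_{i}\lambda_i\,\E|\partial_if(z)|^2 .
\]
\end{lem}

The perturbation in Lemma \ref{lem:debias} moves $\sqrt{\lambda_i}$ by at most $|\xi_i|$, however large $\lambda_i$ is. We therefore use functions that are band-limited in the square roots. For a bandwidth $B\ge1$, define
\begin{equation}\label{eq:g}
H(y)=\int_0^1\frac{1-\cos by}{b^2}\,db,\qquad
g(z,z')=\frac{H\big(B(\sqrt z-\sqrt{z'})\big)\,H\big(B(\sqrt z+\sqrt{z'})\big)}{B^2},
\end{equation}
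and put $h(t)=B^{-2}+B^{-1}\sqrt t$.

\begin{lem}\label{lem:g}
The function $g$ is symmetric, entire and of exponential type. Moreover:
\begin{enumerate}
\item For $\lambda,\lambda'\ge0$ and $\delta=\lambda-\lambda'$,
\[
\frac1{10}\,\frac{\delta^2}{h(\lambda')+|\delta|}\le g(\lambda,\lambda')\le3|\delta| .
\]
\item For complex $z=w^2$ and $z'=w'^2$,
\[
|\partial_zg(z,z')|\le Ce^{2B(|\im w|+|\im w'|)}\min\Big\{1,\frac{|z-z'|}{h(|z'|)}\Big\}.
\]
\end{enumerate}
\end{lem}

Algorithm \ref{alg} uses, up to a constant, the smallest bandwidth that makes the ratio in \eqref{eq:tau} small. Each of its summands is a finite combination of Taylor coefficients of $g$.

\begin{algorithm}
\caption{Tolerant testing by a debiased band-limited loss}\label{alg}
\begin{algorithmic}[1]
\Require $k,n,\eps_1,\eps_2$, the counts $N_x$, and for closeness testing the counts $N'_x$.
\Ensure Accept or reject.
\State Set $\mu=n/k$, $B^2=\max\{1,10^6r/\mu\}$ and $h=h(\mu)$. Define $\tau$ by \eqref{eq:tau} and $g$ by \eqref{eq:g}.
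\State For uniform $q$, set $Z=\sum_x\hat f(N_x)$, where $f=g(\cdot,\mu)$.
\State For unknown $q$, set $Z=\sum_x\hat g(N_x,N'_x)$.
\State Reject if and only if $Z\ge\tau/20$.
\end{algorithmic}
\end{algorithm}

\begin{rem}
The lowest-order term of $g$ is $B^2(z-z')^2/4$. Debiasing it gives a multiple of $(N-N')^2-N-N'$, the square with its diagonal removed, which underlies the tests of \cite{CDVV,CJKL}. Estimating a nonsmooth functional through an unbiased estimator of a smooth approximation goes back to \cite{LNS}; see also \cite{CL,VV,WY,JHW}. The particular function \eqref{eq:g} vanishes to second order on $z=z'$ and serves all sizes of counts at once.
\end{rem}

\section{Main results}

We begin with the error probability of the test. Put
\[
s=\frac{n\eps_2^2}{\sqrt k},\qquad V=\min\{B^2,(B^4\mu)^{1/3}\}.
\]

\begin{lem}\label{lem:error}
Suppose that $\eps_2\le1$, $\alpha\le3\cdot10^{-3}$ and $s\ge1$. Then $\tau\ge120\,n\eps_1$, and Algorithm \ref{alg} errs with probability at most
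\begin{itemize}
\item $C\big(e^{CV}/s+e^{CB^2}/\tau\big)$ for uniform $q$;
\item $Ce^{CB^2}n/\tau^2$ for unknown $q$.
\end{itemize}
\end{lem}

For uniform $q$, the first term comes from categories with $\lambda_x\le2\mu$ and the second from the remaining ones. Each term has a matching lower bound. We prove these by moment matching, as in \cite{WY,CJKL}. The next lemma controls both the total mass and the first moment of the correction needed to match moments. This control lets us match far fewer than $\log k$ of them.

\begin{lem}\label{lem:prior}
Let $\mu,R>0$, let $d\ge2$ be an integer, and put
\[
I=[\max\{0,\mu-R\},\mu+R],\qquad
h_*=\frac R{d^2}+\frac{\sqrt{R\min\{\mu,R\}}}{d}.
\]
Let $Y=-1$ with probability $7/8$ and $Y=7$ otherwise. If $0<\eta\le\min\{\mu,h_*/28\}$, there is a signed measure $\nu$ on $I$ with
\[
\|\nu\|\le\frac{896\,\eta^2}{h_*^2},\qquad
\int|\lambda-\mu|\,d|\nu|(\lambda)\le\frac{56\,\eta^2}{h_*},
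\]
such that $\E P(\mu+\eta Y)-P(\mu)=\int(P-P(\mu))\,d\nu$ for every polynomial $P$ of degree at most $d$.
\end{lem}

To state the main theorem, define
\[
\ell=\log(e+\sqrt k\,\alpha^2),\qquad \Lambda=\log(e+k\alpha^2),
\]
\[
L_{\id}=\min\Big\{\Lambda,\ \ell+\frac{\ell^3}{r}\Big\},\qquad
L_{\cl}=\log(e+kr\eps_1^2).
\]
If $\eps_1=0$, we set $L_{\id}=1$.

\begin{thm}\label{thm:main}
Under Assumption \ref{as}, for every $k\ge2$,
\[
n^*_{\id}\asymp\frac{\sqrt k}{\eps_2^2}+\frac{kr}{L_{\id}},
\qquad\qquad
n^*_{\cl}\asymp\frac{\sqrt k}{\eps_2^2}+\frac{k^{2/3}}{\eps_2^{4/3}}+\frac{kr}{L_{\cl}} .
\]
Algorithm \ref{alg} attains both upper bounds. The first lower bound holds already for uniform $q$.
\end{thm}

The following corollary shows when the full factor $\log k$ is saved. It also gives two settings in which the answer lies strictly between the bounds in \eqref{eq:old}.

\begin{cor}\label{cor}
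Under Assumption \ref{as}:
\begin{enumerate}
\item For either problem, if $kr\ge k^an^0$ for a fixed $a>0$, then $n^*\asymp kr/\log k$, with constants depending on $a$.
\item If $\eps_2=1$, then
\[
n^*_{\id}\asymp\sqrt k+\frac{k\eps_1}{\log(e+k\eps_1^2)},\qquad
n^*_{\cl}\asymp k^{2/3}+\frac{k\eps_1}{\log(e+k\eps_1^3)} .
\]
\item If $\eps_2=k^{-1/4}\log k$, $\eps_1=\eps_2^2$ and $k$ is large, then
\[
n^*_{\id}\asymp\frac k{(\log\log k)^3},\qquad n^*_{\cl}\asymp\frac k{\log\log k}.
\]
\end{enumerate}
\end{cor}

For instance, take $\eps_2=1$ and $\eps_1=k^{-1/2}\log k$. Then \eqref{eq:old} places $n^*_{\id}$ between $\sqrt k$ and $\sqrt k\log k$, and its true order is $\sqrt k\log k/\log\log k$.

\section{Testing with non-identical sources}

Data are often collected from many individuals or at many times. In the model of \cite{GPSV}, there are $T$ arbitrary distributions $p_1,\dots,p_T$ on $[k]$. The test receives $M$ independent draws from each and knows the source of every draw. The hypotheses concern the distance from $\bar p=T^{-1}\sum_ip_i$ to a known $q$.

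A Markov kernel commutes with averaging, so we may again take $q$ uniform. Let $N_x^{(j)}$ count the sources whose $j$-th draw is $x$. Set $n=T$, $\mu=T/k$ and $h=1+\sqrt\mu$, and define $\tau$ by \eqref{eq:tau}. We reject when
\begin{equation}\label{eq:het}
Z=\sum_{x\in[k]}\frac{(N_x^{(1)}-\mu)(N_x^{(2)}-\mu)}{h+|N_x^{(3)}-\mu|}\ \ge\ \frac{\tau}{100}.
\end{equation}
This statistic combines the use of repeated draws from \cite{GPSV,DFMO} with a data-dependent denominator of the kind used in \cite{CJKL}.

\begin{thm}\label{thm:het}
Suppose that Assumption \ref{as} holds.
\begin{itemize}
\item If $M\ge3$ and $T\ge C(n^0_{\id}+kr)$, the test \eqref{eq:het} succeeds with probability at least $2/3$.
\item If $\rho\le1$, every test for uniform $q$ needs $T\ge c_M(n^0_{\id}+kr)$, where $c_M>0$ depends only on $M$.
\end{itemize}
\end{thm}

Hence, for fixed $M\ge3$ and $\eps_1\le\eps_2^2$, the optimal number of sources is $\Theta((\sqrt k+k\eps_1)/\eps_2^2)$. For fixed $M\ge3$ and $\rho>1$, Theorem \ref{thm:main} shows that the upper bound is within a factor $O(\log k)$ of optimal.

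\section{Conclusion and future work}

We have determined the sample complexities of tolerant identity and closeness testing up to constant factors, throughout the range of Assumption \ref{as}. The saving over the earlier upper bound is $\log k$ when tolerance is polynomially expensive, and it shrinks near the non-tolerant rate. With a bounded number of draws per source and $\rho\le1$, there is no saving.

Three questions remain outside these results. The first is the dependence on $\eps_2-\eps_1$ as $\eps_1/\eps_2$ approaches one. The second is the exact rate for each individual reference $q$. The third is the exact rate for non-identical sources when $M=2$, when $M$ grows, or when $\rho>1$.

\appendix
\section{Proofs of theoretical results}

\subsection{Proof of Lemma \ref{lem:debias}}
\begin{proof}
By the Borel transform, $f(z)=\int e^{t\cdot z}\,d\sigma(t)$ for a finite complex measure $\sigma$ on a product of circles. Hence $\hat f(N)=\int\prod_i(1+t_i)^{N_i}\,d\sigma(t)$. In one coordinate, $\E(1+t)^N=e^{\lambda t}$. Since $\E e^{a\xi+b\bar\xi}=e^{ab}$, we also have
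\[
\E\big[(1+t)^N\overline{(1+u)^N}\big]=e^{\lambda(t+\bar u+t\bar u)}=\E\big[e^{tz}\overline{e^{uz}}\big].
\]
Multiplying over coordinates and integrating gives the first two claims. Fubini's theorem applies because $\sigma$ has compact support.

The monomials $\xi^j$ are orthogonal and $\E|\xi|^{2j}=j!$. Expanding $f$ at $\lambda$ therefore gives, in multi-index notation,
\[
\Var\hat f(N)=\sum_{j\ne0}\frac{\lambda^j(\partial^jf(\lambda))^2}{j!}
\le\sum_i\sum_jj_i\frac{\lambda^j(\partial^jf(\lambda))^2}{j!}
=\sum_i\lambda_i\E|\partial_if(z)|^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:g}}
\begin{proof}
The function $H$ is even and entire, with $H(0)=H'(0)=0$ and $H''(y)=(\sin y)/y$. We claim that
\begin{equation}\label{eq:H}
|H^{(j)}(y)|\le Ce^{|\im y|}\frac{|y|^{2-j}}{1+|y|},\qquad j=0,1,2,\quad y\in\mathbb C .
\end{equation}
This is clear for $|y|\le1$ and for $j=2$. The sine integral $H'$ is bounded on $\mathbb R$, so integrating $H''$ vertically gives the case $j=1$. Integrating $H'$ along $[0,y]$ gives the case $j=0$.

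Put $u=B(w-w')$ and $v=B(w+w')$, so that $uv=B^2(z-z')$. The product $H(u)H(v)$ is symmetric in $w,w'$ and even in each. So $g$ is a symmetric entire function of $(z,z')$, and it has exponential type by \eqref{eq:H}.

\emph{Part 1.} For real $y$, we have $H(y)=|y|\int_0^{|y|}t^{-2}(1-\cos t)\,dt$. The integrand is at least $0.45$ on $[0,1]$, and its integral over $[0,\infty)$ is $\pi/2$. Thus
\[
0.45\,\frac{y^2}{1+|y|}\le H(y)\le\frac\pi2|y| .
\]
The upper bound on $g$ follows. For the lower bound, use $\sqrt\lambda\le\sqrt{\lambda'}+\sqrt{|\delta|}$ and $2B\sqrt{|\delta|}\le1+B^2|\delta|$ to get
\[
(1+|u|)(1+|v|)=1+2B\max\{\sqrt\lambda,\sqrt{\lambda'}\}+B^2|\delta|\le2B^2\big(h(\lambda')+|\delta|\big).
\]

\emph{Part 2.} Let $E=e^{2B(|\im w|+|\im w'|)}$. Since $|u|+|v|\ge2B|w'|$,
\[
U:=\frac{|u||v|}{(1+|u|)(1+|v|)}\le\min\Big\{1,\frac{|z-z'|}{h(|z'|)}\Big\}.
\]
Fix $w'$ and write $\Phi(w)=H(u)H(v)$. Then $\partial_zg=\Phi'(w)/(2B^2w)$, so it suffices to show that $|\Phi'(w)|\lesssim B^2|w|EU$. The case $w=0$ then follows by continuity.

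If $|w|\ge|w'|/2$, then \eqref{eq:H} gives $|\Phi'(w)|\lesssim BEU(|u|+|v|)$, and $|u|+|v|\le6B|w|$.

If $|w|<|w'|/2$, then along the segment $[0,w]$ both $|u|$ and $|v|$ stay between $B|w'|/2$ and $3B|w'|/2$. So \eqref{eq:H} gives $|\Phi''|\lesssim B^2EU$ on this segment. Since $\Phi$ is even, $\Phi'(0)=0$, and integration finishes the proof.
\end{proof}

\subsection{Proof of Lemma \ref{lem:error}}
\begin{proof}
\emph{The mean.} Since $\mu B^2\ge10^6r$,
\[
\frac{\rho h}\mu=\frac{\rho}{\mu B^2}+\frac{\rho}{\sqrt{\mu B^2}}\le10^{-6}+10^{-3}.
\]
So \eqref{eq:tau} gives $\tau\ge120\,n\eps_1$. In the close case, Lemma \ref{lem:g} gives $0\le\E Z\le3n\eps_1\le\tau/40$. In the far case, concavity gives $\sum_xh(\lambda'_x)\le kh$. Lemma \ref{lem:g} and the Cauchy--Schwarz inequality then give
\[
\E Z\ge\frac1{10}\,\frac{(\sum_x|\delta_x|)^2}{kh+\sum_x|\delta_x|}\ge\frac\tau{10}.
\]
By Chebyshev's inequality, the error probability in either case is at most
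\begin{equation}\label{eq:cheb}
C\,\Var Z/(\tau+\E Z)^2 .
\end{equation}

\emph{The complex perturbation.} Let $z=\lambda+\sqrt\lambda\,\xi$, and let $w$ be a square root of $z$ with nonnegative real part. Then $|w+\sqrt\lambda|\ge\max\{\sqrt\lambda,|w-\sqrt\lambda|\}$. Hence
\[
|\im w|\le|w-\sqrt\lambda|\le\min\{|\xi|,\lambda^{1/4}|\xi|^{1/2}\}.
\]
Young's inequality gives $4B|\im w|\le|\xi|^2/2+CV_\lambda$, where $V_\lambda=\min\{B^2,(B^4\lambda)^{1/3}\}$. As $|\xi|^2$ is exponential with mean one,
\begin{equation}\label{eq:gauss}
\E\big[(1+|\xi|^2)e^{4B|\im w|}\big]\le Ce^{CV_\lambda}.
\end{equation}

\emph{Unknown $q$.} Lemmas \ref{lem:debias} and \ref{lem:g}, the symmetry of $g$, and \eqref{eq:gauss} give
\[
\Var\,\hat g(N_x,N'_x)\le Ce^{CB^2}(\lambda_x+\lambda'_x).
\]
Sum over $x$ and apply \eqref{eq:cheb}.

\emph{Uniform $q$.} Now $w'=\sqrt\mu$ is real, and $|z-\mu|^2\le2\delta^2+2\lambda|\xi|^2$ with $\delta=\lambda-\mu$. The same results give
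\[
\Var\hat f(N)\le Ce^{CV_\lambda}J,\qquad J=\lambda\min\Big\{1,\frac{\delta^2+\lambda}{h^2}\Big\}.
\]
Recall that $B^{-2}\le h\le1+\sqrt\mu$.
\begin{itemize}
\item Suppose $\lambda\le2\mu$. Then $V_\lambda\le2V$ and $J\le2\mu$. Also $J\lesssim\mu^2/h^2$. For $\mu\ge1$ this follows from $h^2\le4\mu$, and for $\mu\le1$ it follows from $\delta^2+\lambda\le3\mu$.
\item Suppose $\lambda>2\mu$, so that $\mu<\delta$ and $\lambda<2\delta$. If $\delta\ge h$, then $J\le2\delta\lesssim f(\lambda)$. If $\delta<h$, then $\delta<1+\sqrt\delta$, so $\delta<3$. In that case $J\lesssim\delta^2/h^2\lesssim B^2f(\lambda)$.
\end{itemize}
Summing over $x$ yields
\[
\Var Z\le Ce^{CV}k\min\{\mu,\mu^2/h^2\}+Ce^{CB^2}\E Z .
\]
Finally, $\tau\ge\frac12\min\{n\eps_2,n\mu\eps_2^2/h\}$, and therefore
\begin{equation}\label{eq:bulk}
\frac{k\min\{\mu,\mu^2/h^2\}}{\tau^2}\lesssim\max\Big\{\frac1{n\eps_2^2},\frac k{n^2\eps_2^4}\Big\}\le\frac1s .
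\end{equation}
Substitution in \eqref{eq:cheb} completes the proof.
\end{proof}

\subsection{Proof of Lemma \ref{lem:prior}}
\begin{proof}
Write $m=\min\{\mu,R\}$, so that $I=[\mu-m,\mu+R]$. Note that $h_*\le R$. For a polynomial $Q$ of degree at most $d$, let $\|Q\|_I$ be its supremum norm on $I$. We claim that
\begin{equation}\label{eq:MB}
|Q'(t)|\le4\|Q\|_I/h_*\qquad\text{for }t\in I\text{ with }|t-\mu|\le h_*/4 .
\end{equation}
If $m\le R/d^2$, then $h_*\le2R/d^2$, and Markov's polynomial inequality $\|Q'\|_I\le2d^2\|Q\|_I/|I|$ proves the claim. Otherwise $h_*\le2\sqrt{Rm}/d\le2m$, so $|t-\mu|\le m/2$. Bernstein's polynomial inequality then gives
\[
|Q'(t)|\le\frac{d\,\|Q\|_I}{\sqrt{(t-\mu+m)(\mu+R-t)}}\le\frac{2d\,\|Q\|_I}{\sqrt{mR}}\le\frac{4\|Q\|_I}{h_*}.
\]

Let $I'=\{t\in I:|t-\mu|\ge h_*/16\}$. Every point of $I\setminus I'$ is within $h_*/8$ of the point $\mu+h_*/16\in I'$. So \eqref{eq:MB} gives $\|Q\|_I\le2\|Q\|_{I'}$.

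Both values of $\mu+\eta Y$ lie in the range covered by \eqref{eq:MB}. Since $\E Y=0$ and $\E Y^2=7$,
\[
\big|\E[\eta YQ(\mu+\eta Y)]\big|=\big|\E[\eta Y(Q(\mu+\eta Y)-Q(\mu))]\big|\le\frac{56\,\eta^2}{h_*}\|Q\|_{I'}.
\]
By the Hahn--Banach and Riesz theorems, this linear functional of $Q$ equals $\int Q\,d\tilde\nu$ for a signed measure $\tilde\nu$ on $I'$ with $\|\tilde\nu\|\le56\eta^2/h_*$. Set $d\nu=d\tilde\nu/(\lambda-\mu)$. Both bounds on $\nu$ follow. Taking $Q(\lambda)=(P(\lambda)-P(\mu))/(\lambda-\mu)$ gives the identity.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}: upper bounds}
\begin{proof}
Let $(n^0,L)$ be $(n^0_{\id},L_{\id})$ or $(n^0_{\cl},L_{\cl})$, and take $n=A(n^0+kr/L)$. We show that the bounds of Lemma \ref{lem:error} tend to zero as $A\to\infty$, uniformly in $k,\eps_1,\eps_2$. Note that $s\ge A$.

\textbf{Case 1: $B=1$.} Here $V\le1$ and $h=1+\sqrt\mu$. Hence
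\begin{equation}\label{eq:taus}
\tau\gtrsim\min\{n\eps_2^2,\ n^2\eps_2^2/k\}\ge s .
\end{equation}
This settles uniform $q$. For unknown $q$, the inequality $n\ge An^0_{\cl}$ gives
\[
\frac{\tau^2}n\gtrsim\min\Big\{n\eps_2^2,\frac{n^2\eps_2^4}k,\frac{n^3\eps_2^4}{k^2}\Big\}\ge A .
\]

\textbf{Case 2: $B>1$.} Put $\theta=10^6/A$. Then $1<B^2=10^6r/\mu\le\theta L$. In particular, $L\ge1/\theta\to\infty$. We will use $\tau\ge n\eps_1$ and $n\ge kr/L$.

For unknown $q$,
\[
\tau^2/n\ge n\eps_1^2\ge kr\eps_1^2/L=(e^L-e)/L .
\]
Since $e^{CB^2}\le e^{C\theta L}$, the error bound tends to zero.

For uniform $q$, we have $r\eps_1\ge\alpha^2$ and $L\le\Lambda$. Thus $\tau\ge(e^\Lambda-e)/\Lambda$ and $B^2\le\theta\Lambda$, so $e^{CB^2}/\tau\to0$.

It remains to bound $e^{CV}/s$. We know that $B^2\le\theta(\ell+\ell^3/r)$. If $r\ge\ell^2$, then $V\le B^2\le2\theta\ell$. If $r<\ell^2$, then $V^3\le B^4\mu=10^6rB^2\le2\cdot10^6\theta\ell^3$. In both cases $e^{CV}\le e^{\ell/2}$ for large $A$. On the other hand,
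\[
\frac rL\ge\frac{\min\{r,r^2\}}{2\ell^3}\ge\frac{\rho^2}{2\ell^3},
\qquad\text{so}\qquad
s\ge A\Big(1+\frac{\sqrt k\,\alpha^2}{2\ell^3}\Big)\ge\frac{Ae^\ell}{3\ell^3}.
\]
Therefore $e^{CV}/s\lesssim1/A$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}: lower bounds}
\begin{proof}
The bounds $n^*\gtrsim n^0$ are known \cite{Pan,CDVV}; see also \cite[Theorems 1.1 and 1.2]{CJKL}. We prove $n^*\gtrsim kr/L$ in three cases:
\begin{itemize}
\item[(a)] uniform $q$ and $L=\ell+\ell^3/r$;
\item[(b)] uniform $q$, $L=\Lambda$ and $r\le L^2$;
\item[(c)] unknown $q$, $L=L_{\cl}$ and $r\le L^2$.
\end{itemize}
These cases suffice. Indeed, $\ell\le\Lambda$, and $\ell\le2L_{\cl}$ because $kr\eps_1^2\ge k\alpha^4$. So if $r>L^2$ in (b) or (c), then $\ell+\ell^3/r\le10L$ and (a) gives the required bound. Here we use that a closeness test also tests uniformity.

We choose three absolute constants in order: a large integer $d_0$, a small $\gamma\in(0,1)$, and a large $C_0$. If $kr/L\le C_0n^0_{\id}$, the known bound suffices. Assume otherwise, and set
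\[
\mu=\gamma r/L,\qquad n=k\mu,\qquad\eta=\mu\eps_2,\qquad K=e^{10}.
\]
Since $r\le2/\eps_2^2$ and $n\ge\gamma C_0$, both $k$ and $n$ can be made as large as needed by the choice of $C_0$. We show that $n/2$ samples are not enough.

\emph{Step 1: parameters.} In case (a), take $d=\lceil\ell\rceil+d_0$ and $R=\sqrt{\mu d}/K$. In cases (b) and (c), take $d=\lceil L\rceil+d_0$ and $R=d/K$. We claim that, for small $\gamma$, the number $h_*$ of Lemma \ref{lem:prior} satisfies
\begin{equation}\label{eq:L}
\mu\le10^{-6}\rho h_* .
\end{equation}
In this step only, implied constants may depend on $d_0$.

In case (a), $\mu\le\gamma\min\{r/\ell,r^2/\ell^3\}$. The definition of $h_*$ gives
\[
\frac\mu{h_*}\lesssim\min\Big\{(\mu\ell^3)^{1/2},\ \max\{(\mu\ell^3)^{1/4},(\mu\ell)^{1/2}\}\Big\}\le\gamma^{1/4}\min\{r,\sqrt r\}.
\]
In cases (b) and (c), $\mu\le\gamma L\le R$, and so
\[
\frac\mu{h_*}\lesssim\min\{\mu L,\sqrt{\mu L}\}\le\gamma^{1/2}\min\{r,\sqrt r\}.
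\]
Since $\min\{r,\sqrt r\}\le2\rho$, this proves \eqref{eq:L}. It follows that
\begin{equation}\label{eq:eta}
\eta/h_*\le10^{-6}\alpha,\qquad\eta^2/h_*\le10^{-6}\mu\eps_1 .
\end{equation}

\emph{Step 2: priors.} Let $\nu$ be given by Lemma \ref{lem:prior}. By \eqref{eq:eta}, $\|\nu\|\le0.1$. Define probability measures
\[
\pi_0=0.9\,\nu^++a_0\mathbf 1_\mu,\qquad
\pi_1=0.9\,\mathrm{Law}(\mu+\eta Y)+0.9\,\nu^-+a_1\mathbf 1_\mu,
\]
where $a_0\ge0.9$ and $a_1\ge0$ normalize them. Their moments agree up to degree $d$.

Put $\beta=0$ in cases (a) and (b), and $\beta=\mu/(10^4d)$ in case (c). Under hypothesis $i\in\{0,1\}$, draw the pairs $(\lambda_x,\lambda'_x)$ independently as follows. With probability $\beta$, the pair is $(d,d)$. Otherwise $\lambda_x\sim\pi_i$ and $\lambda'_x=\mu$. Using shared heavy categories to hide a signal is an idea from \cite{BFRSW,Val}. Set
\[
S=\sum_x\lambda_x,\quad S'=\sum_x\lambda'_x,\qquad p=\lambda/S,\quad q=\lambda'/S'.
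\]
In cases (a) and (b), $q$ is uniform.

By Markov's inequality, Lemma \ref{lem:prior} and \eqref{eq:eta}, each of the following events has probability at least $0.99$ under either hypothesis:
\[
n\le S'\le1.01n,\qquad\sum_{x\text{ drawn from }\nu^\pm}|\lambda_x-\mu|\le n\eps_1/100 .
\]
Under hypothesis $0$, they imply $\|p-q\|_1\le2\|\lambda-\lambda'\|_1/S'\le\eps_1$.

Under hypothesis $1$, Chebyshev's inequality gives two more events of probability at least $0.99$ each, since $k$ is large. The perturbations $\eta Y$ sum to at most $n\eps_2/100$ in absolute value, and at least $0.7k$ pairs equal $(\mu-\eta,\mu)$. On all four events, $S\ge(1-\eps_2/50)S'$. Each such pair therefore has $q_x-p_x\ge0.98\,\eps_2\mu/S'$. Hence
\[
\|p-q\|_1=2\sum_x(q_x-p_x)_+\ge\frac{2\cdot0.7\cdot0.98}{1.01}\,\eps_2\ge\eps_2 .
\]

Under either hypothesis, these events also give $S,S'\ge0.98n$. Draw independent Poisson counts with means $\lambda_x$ and $\lambda'_x$. With probability at least $0.99$, both totals are at least $n/2$. Given the parameters and the totals, the counts arranged in random order are independent samples from $p$ and $q$. A valid test with at most $n/2$ samples would thus separate the two hypotheses with errors summing to at most $2/3+0.08$. It is therefore enough to show that the two laws of the counts are within $0.1$ in total variation.

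\emph{Step 3: indistinguishability.} For complex $z$, let $\mathsf P_z$ be the sequence $(e^{-z}z^j/j!)_{j\ge0}$, and put $D=\int\mathsf P_\lambda\,d(\pi_1-\pi_0)$. For $a>0$, define $\|v\|_{(a)}^2=\sum_j|v_j|^2/\mathsf P_a(j)$. Direct summation gives
\begin{equation}\label{eq:norms}
\|\mathsf P_z\|_1=e^{|z|-\mathrm{Re}\,z}\le e^{2|z-\mu|},\qquad
\|\mathsf P_z\|_{(a)}=e^{|z-a|^2/(2a)}.
\end{equation}
In each of these norms, $z\mapsto\mathsf P_z$ is entire.

The differences $\Delta_j=\int(\lambda-\mu)^j\,d(\pi_1-\pi_0)$ vanish for $j\le d$. For $j>d$, Lemma \ref{lem:prior} and $7\eta\le h_*\le R$ give
\[
|\Delta_j|\le7\eta^2R^{j-2}+56\,\eta^2R^{j-1}/h_*\le63\,\eta^2R^{j-1}/h_* .
\]
Expand $\mathsf P_\lambda$ at $\mu$, and bound its Taylor coefficients by Cauchy's estimate on $|z-\mu|=KR$. In any of the above norms, this gives
\begin{equation}\label{eq:D}
\|D\|\le\frac{63\,\eta^2}{h_*R}\,e^{-10d}\max_{|z-\mu|=KR}\|\mathsf P_z\| .
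\end{equation}
Let $\chi^2$ be the divergence of the count law of one category under hypothesis $1$ from its law under hypothesis $0$.

\textbf{Case (a).} The null law of $N_x$ dominates $0.9\,\mathsf P_\mu$. Use \eqref{eq:D} in the norm $\|\cdot\|_{(\mu)}$, where the maximum is $e^{d/2}$. Since $h_*\ge R/d^2$,
\[
k\chi^2\lesssim\frac{k\eta^4d^4}{R^4}e^{-19d}\lesssim k\mu^2\eps_2^4\,d^2e^{-19d}.
\]
Also $\mu\le\min\{r,r^2\}\le4\rho^2$, so $k\mu^2\eps_2^4\le16k\alpha^4\le16e^{2d}$. Thus $k\chi^2\lesssim d^2e^{-17d}$.

\textbf{Case (b).} Use \eqref{eq:D} in the $\ell_1$ norm, where the maximum is at most $e^{2d}$. By \eqref{eq:eta} and $R\ge h_*$, the total variation distance over all categories is at most
\[
k\|D\|_1\lesssim k\alpha^2e^{-8d}\le e^{-7d}.
\]

\textbf{Case (c).} The two laws of $(N_x,N'_x)$ differ by $(1-\beta)D\otimes\mathsf P_\mu$, and the null law dominates $\beta\,\mathsf P_d\otimes\mathsf P_d$. By \eqref{eq:norms}, $\|\mathsf P_\mu\|^2_{(d)}\le e^d$, and the maximum in \eqref{eq:D} for $\|\cdot\|_{(d)}$ is at most $e^{2d}$. Using \eqref{eq:eta}, $R\ge1/K$ and $\mu\le r$, we obtain
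\[
k\chi^2\le\frac k\beta\|D\|_{(d)}^2\|\mathsf P_\mu\|_{(d)}^2\lesssim k\mu\eps_1^2\,d\,e^{-15d}\le d\,e^{-14d}.
\]

The constants in this step do not depend on $d_0$ or $\gamma$. The divergence over all categories is $(1+\chi^2)^k-1$. A large $d_0$ therefore makes the total variation distance at most $0.1$ in every case.
\end{proof}

\subsection{Proof of Corollary \ref{cor}}
\begin{proof}
\emph{Part 1.} Both factors $L$ are $O(\log k)$, and $n^0\le k^{-a}kr$. So it suffices to show that $L\gtrsim\log k$. For both problems the hypothesis gives $\sqrt k\eps_2^2r\ge k^a$.

Consider identity testing. If $\rho\ge k^{-a/2}$, then $r\le2k^{a/2}\rho^2$. Hence $\sqrt k\alpha^2\ge k^{a/2}/2$ and $L_{\id}\ge\ell\gtrsim\log k$. Otherwise $r\le2\rho\le2k^{-a/2}$ and $k\alpha^2\ge k\eps_1^2\ge k^{2a}/4$. Then both entries of the minimum defining $L_{\id}$ are $\gtrsim\log k$.

Consider closeness testing. If $\rho\ge1$, then $kr\eps_1^2\ge(\sqrt k\alpha^2)^2\ge k^{2a}/4$. If $\rho\le1$, then $kr\eps_1^2\ge(k^{1/3}\eps_2^{4/3}\rho)^3\ge k^{3a}/8$.

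\emph{Part 2.} Here $\alpha=\eps_1\asymp r$. If $\eps_1\ge k^{-1/8}$, then $\ell\gtrsim\log k$. Otherwise $1/r\gtrsim k^{1/8}$. In either case $L_{\id}\asymp\Lambda$. The formula for closeness testing is immediate.

\emph{Part 3.} Here $r=2$, $\Lambda\asymp\log k$ and $\ell\asymp L_{\cl}\asymp\log\log k$. The non-tolerant terms are $O(k/(\log k)^{4/3})$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:het}}
\begin{proof}
\emph{Upper bound.} Let $T\ge A(n^0_{\id}+kr)$ with $A$ large, so that $s=T\eps_2^2/\sqrt k\ge A$. Define
\[
\lambda_x=T\bar p_x,\quad\delta_x=\lambda_x-\mu,\quad e_x^{(j)}=N_x^{(j)}-\lambda_x,
\]
\[
W_x=\frac1{h+|N_x^{(3)}-\mu|},\quad w_x=\frac1{h+|\delta_x|},\quad G=\sum_x\delta_x^2w_x .
\]
The three count vectors are independent. For any fixed real numbers $a_x$, summing the variances of the individual draws gives
\begin{equation}\label{eq:lin}
\E\Big(\sum_xa_xe^{(j)}_x\Big)^2\le\sum_xa_x^2\lambda_x .
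\end{equation}

We first show that
\begin{equation}\label{eq:W}
\E[1/W_x]\le2/w_x,\qquad\E W_x^2\lesssim w_x^2 .
\end{equation}
The first bound follows from $\E|e_x^{(3)}|\le\sqrt{\lambda_x}\le h+|\delta_x|$. For the second, note that $W_x\le2w_x$ if $|\delta_x|\le h$ or $|e_x^{(3)}|\le|\delta_x|/2$. Suppose $|\delta_x|>h$. Then $\lambda_x+|\delta_x|\le3h|\delta_x|$, so Bernstein's tail inequality gives $\mathbb P(|e_x^{(3)}|>|\delta_x|/2)\le2e^{-c|\delta_x|/h}$. On that event $W_x/w_x\le2|\delta_x|/h$. This proves \eqref{eq:W}.

Write $Z=Z_0+Z_1$, where
\[
Z_0=\sum_x\delta_x^2W_x,\qquad
Z_1=\sum_xW_x\big(\delta_xe_x^{(1)}+\delta_xe_x^{(2)}+e_x^{(1)}e_x^{(2)}\big).
\]
Apply \eqref{eq:lin} conditionally, and then use \eqref{eq:W} and $\lambda_x\le\mu+|\delta_x|$. This gives
\[
\E Z_1^2\lesssim\sum_xw_x^2(\delta_x^2\lambda_x+\lambda_x^2)\lesssim hG+k\mu^2/h^2 .
\]
Since $\mu\le h^2$, inequality \eqref{eq:bulk} gives $k\mu^2/h^2\lesssim\tau^2/s$. Also $h\lesssim\tau/\sqrt s$. For $\mu\le1$ this follows from \eqref{eq:taus}, and for $\mu\ge1$ it follows from $h^2\lesssim\mu^2/h^2$. Consequently,
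\[
\E Z_1^2\lesssim(\tau+G)^2/\sqrt A .
\]

In the close case, \eqref{eq:tau} and $\mu\ge Ar$ give
\[
\E Z_0\lesssim G\le T\eps_1\le(2A^{-1/2}+\alpha)\tau .
\]
So the test accepts with probability at least $0.9$ when $A$ is large and $\kappa$ is small.

In the far case, $G\ge\tau$ by convexity. The Cauchy--Schwarz inequality gives
\[
Z_0\ge G^2\Big/\sum_x\frac{\delta_x^2w_x^2}{W_x}.
\]
By \eqref{eq:W}, the denominator has mean at most $2G$. Thus $Z_0\ge G/40$ with probability at least $0.95$. For large $A$, also $|Z_1|\le G/100$ with probability at least $0.95$. On both events the test rejects.

\emph{Lower bound.} Taking identical sources gives $MT\gtrsim n^0_{\id}$. Since $r\le2\rho$, it remains to rule out $T\le\gamma_Mk\rho$ for a small constant $\gamma_M\le1/80$.

Give each source its own block of $b=8\lfloor k/(8T)\rfloor$ categories. Fewer than $8T\le k/10$ categories are left over. Let $u_i$ put mass $T/k$ on each category of block $i$ and mass $1/k$ on each leftover category. Each $u_i$ is a probability distribution, and their average is the uniform distribution $q$.

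Split block $i$ into groups of eight. Independently in each group, set $Y_x=7$ for one uniformly chosen category and $Y_x=-1$ for the others. Set $Y_x=0$ outside the block. Then $v_i(x)=u_i(x)(1+\eps_2Y_x)$ is a probability distribution. The difference $v_i-u_i$ is supported on block $i$ and has $\ell_1$ norm $\frac74\eps_2bT/k\ge1.5\,\eps_2$.

Consider the symmetric signed measure $\Gamma_i=\E v_i^{\otimes M}-u_i^{\otimes M}$. The factor $\E\prod_{j\le M}(1+\eps_2Y_{x_j})$ equals one unless two of the $x_j$ lie in the same group. It is always within $8^M\eps_2^2$ of one, because the terms linear in $\eps_2$ vanish. Hence
\[
\|\Gamma_i\|\le\binom M2\frac{8T}k\,8^M\eps_2^2 .
\]

We now write $\Gamma_i$ as a signed mixture of product laws, a standard device for finitely exchangeable laws (see \cite{JKY}). By the polarization identity, the symmetrization of the point mass at $(x_1,\dots,x_M)$ is
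\[
\frac1{M!}\sum_{\emptyset\ne J\subseteq[M]}(-1)^{M-|J|}|J|^M\Big(\frac1{|J|}\sum_{j\in J}\mathbf 1_{x_j}\Big)^{\otimes M}.
\]
Thus $\Gamma_i=\int p^{\otimes M}\,d\sigma_i(p)$ for a signed measure $\sigma_i$ on probability distributions, with $\|\sigma_i\|\le(2e)^M\|\Gamma_i\|$. Since $\Gamma_i$ has total mass zero, $\sigma_i^+$ and $\sigma_i^-$ have the same mass $\theta_i$. For small $\gamma_M$, we have $\theta_i\le\eps_1/1000$.

Draw the sources independently. Under hypotheses $0$ and $1$, source $i$ has law
\[
\frac{\mathbf 1_{u_i}+\sigma_i^+}{1+\theta_i}
\qquad\text{and}\qquad
\frac{\mathrm{Law}(v_i)+\sigma_i^-}{1+\theta_i},
\]
respectively. The data have exactly the same law under the two hypotheses.

By Markov's inequality, with probability at least $0.9$ at most a fraction $\eps_1/100$ of the sources come from $\sigma_i^\pm$. On this event, hypothesis $0$ gives $\|\bar p-q\|_1\le\eps_1/50$. Hypothesis $1$ gives $\|\bar p-q\|_1\ge0.99\cdot1.5\,\eps_2-\eps_1/50\ge\eps_2$. A valid test would separate two identical laws with errors summing to at most $2/3+0.2<1$, which is impossible.
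\end{proof}

\end{document}
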